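\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\um}{\underline{m}}

\begin{document}

\title{Agreement from Signs: A Short Proof of the Lipschitz Version-Space Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Agreement from Signs}
\institute{}
\maketitle

\begin{abstract}
We consider Khosravani's certificate for selective classification on a fixed pool. It bounds the margins of all Lipschitz-consistent classification heads from both sides, and uses the bounds to find labels on which those heads agree.

We prove the certificate at full strength with three one-line chains of inequalities. The point is that zero separates the margin of a predicted class from every other margin. This settles the feasible label set and both forcing rules together, and closure under pseudo-labels follows with no case analysis.

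Separately, we show that the sign argument loses nothing: a single explicit head makes every prediction that the argument does not exclude.
\end{abstract}

\section{Introduction}\label{sec:intro}

A selective classifier may decline to answer~\cite{chow1970reject}. One principled policy is to answer only where all hypotheses compatible with the data agree~\cite{elyaniv2010selective}. Khosravani~\cite{khosravani2026} applies this policy to multiclass heads whose one-vs-rest margins are Lipschitz and are bounded below at the labeled points.

\paragraph{The force-or-abstain certificate.}
The main result of~\cite{khosravani2026} is the soundness of its certificate, stated there in four parts (Theorems~1--4). Every consistent head has its margins between two computable envelopes. Its predictions lie in a feasible set read off from the upper envelopes. When the singleton rule or the gap rule returns a label, no consistent head predicts any other. Theorem~\ref{thm:main} below contains all four parts, with class-dependent Lipschitz constants, arbitrary nonnegative thresholds, and ties allowed.

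\paragraph{What becomes simpler.}
The original proof, the only one we know of, is elementary but handles each part separately. The two envelopes have their own proofs, one of them through a lemma about labeled points. The gap rule is justified by ranking the margins and then passing between maximizers of the margins and maximizers of the logits. Closure takes a further corollary and one case for each rule.

We keep the Lipschitz step and replace the rest by the inequality $M_c\le -M_d$ for distinct classes $c,d$. At a labeled point, this is the fact behind Lemma~1 of~\cite{khosravani2026}, and it makes the two envelopes one estimate. The saving comes from using it again \emph{at the point being classified}. There it yields one chain that rules out a wrong answer from either rule. No auxiliary lemma, comparison of maximizers, or separate argument for each rule is left.

\paragraph{Positioning with prior work.}
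The model, the envelopes and the rules are those of~\cite{khosravani2026}. The envelopes have the form of the McShane--Whitney extensions~\cite{mcshane1934,whitney1934}. Lipschitz extension was applied to binary classification by von Luxburg and Bousquet~\cite{luxburg2004} and to multiclass classification by Kontorovich and Weiss~\cite{kontorovich2014}. That a positive Lipschitz margin fixes the prediction on a ball is the standard robustness certificate~\cite{tsuzuku2018}. B\'ethune et al.~\cite{bethune2022} and Leino~\cite{leino2023} show that this certificate is tight for a suitable function realizing a given decision boundary. Our converse is in the same spirit, but starts from margin constraints at finitely many points, with one Lipschitz constant per class. None of these results is assumed in our proofs.

\paragraph{Contributions.}
We give a short proof of the certificate (Section~\ref{sec:proof}) and of its closure property (Section~\ref{sec:closure}). We then determine exactly which labels are forced (Section~\ref{sec:exact}); this is an addition, and the short proof does not depend on it. So that every theorem of~\cite{khosravani2026} is covered, Section~\ref{sec:budgeted} includes the classical proof of the greedy guarantee, for which we claim no novelty.

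\section{Setting and Notation}\label{sec:setting}

The pool consists of embedded points $z_1,\dots,z_N\in\R^m$, and distances are Euclidean. There are $C\ge2$ classes, and each class $c$ comes with a constant $L_c\ge0$. A set $S\subseteq[N]$ of \emph{centers} is given. Each $i\in S$ carries a label $y_i$ and a number $\um_i\ge0$.

\begin{definition}[Heads, margins and predictions]
A \emph{head} is a map $f:\R^m\to\R^C$. Its margin for class $c$ is
\[
M_c(z):=f_c(z)-\max_{d\ne c}f_d(z).
\]
The head \emph{predicts} $c$ at $z$ if $f_c(z)$ is a largest coordinate of $f(z)$, that is, if $M_c(z)\ge0$. In a tie it predicts every tied class.
\end{definition}

\begin{definition}[Version space and forced labels]
A head is \emph{consistent} if each $M_c$ is $L_c$-Lipschitz and $M_{y_i}(z_i)\ge\um_i$ for all $i\in S$. The set of consistent heads is $\F(S)$. A class is \emph{forced} at $z$ if no consistent head predicts a different class there.
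\end{definition}

We work at an arbitrary $z\in\R^m$. The statements of~\cite{khosravani2026} about a pool index $u$ are the case $z=z_u$.

\section{Certificates for Forced Labels}\label{sec:certificates}

\subsection{Envelopes and Forcing Rules}

We first recall the objects from which the certificate is built.

\begin{definition}[Envelopes]
With $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, put
\begin{align*}
\LB_c(z)&:=\max_{i\in S:\ y_i=c}\bigl(\um_i-L_c\norm{z-z_i}\bigr),\\
\UB_c(z)&:=\min_{i\in S:\ y_i\ne c}\bigl(-\um_i+L_c\norm{z-z_i}\bigr).
\end{align*}
\end{definition}

\begin{definition}[Feasible set and forcing rules]
Fix $\tau,\kappa\ge0$ and let $\Gamma_\tau(z):=\{c:\UB_c(z)\ge-\tau\}$. The \emph{feasible set} is $\Gamma(z):=\Gamma_0(z)$. At the point $z$, the \emph{singleton rule} returns $c$ if $\Gamma_\tau(z)=\{c\}$. The \emph{gap rule} returns $c$ if
\[
\LB_c(z)\ge\kappa\qquad\text{and}\qquad \LB_c(z)>\max_{d\ne c}\UB_d(z)+\tau.
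\]
\end{definition}

\subsection{Soundness from Signs}\label{sec:proof}

The next statement combines Theorems~1--4 of~\cite{khosravani2026}. Its proof uses only the definitions above.

\begin{theorem}[Soundness of the certificate]\label{thm:main}
Let $f\in\F(S)$ and $z\in\R^m$.
\begin{enumerate}
\item[(a)] $\LB_c(z)\le M_c(z)\le\UB_c(z)$ for every class $c$.
\item[(b)] Every class that $f$ predicts at $z$ belongs to $\Gamma(z)$.
\item[(c)] If either rule returns $c$ at $z$, then $c$ is the only class that $f$ predicts at $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
For distinct classes $c,d$, the definition of the margins gives, at every point,
\begin{equation}\label{eq:pair}
M_c\ \le\ f_c-f_d\ \le\ -M_d.
\end{equation}
Given a class $c$ and a center $i$, let $\sigma=1$ if $y_i=c$ and $\sigma=-1$ otherwise. By the Lipschitz condition, \eqref{eq:pair}, and the constraint at $i$, in that order,
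\begin{equation}\label{eq:transport}
\sigma M_c(z)+L_c\norm{z-z_i}\ \ge\ \sigma M_c(z_i)\ \ge\ M_{y_i}(z_i)\ \ge\ \um_i.
\end{equation}
As $i$ ranges over $S$, this is (a).

Now let $f$ predict $d$ at $z$, so that $M_d(z)\ge0$. By \eqref{eq:pair} and (a), for every $c\ne d$,
\begin{equation}\label{eq:sign}
\LB_c(z)\ \le\ M_c(z)\ \le\ 0\ \le\ M_d(z)\ \le\ \UB_d(z).
\end{equation}
Hence $d\in\Gamma(z)$, which is (b). To return $c$, a rule needs $\UB_d(z)<0$ or $\UB_d(z)<\LB_c(z)$. Both contradict \eqref{eq:sign}, which gives (c).
\qed
\end{proof}

\section{Properties of the Forcing Rules}\label{sec:properties}

\subsection{Closure}\label{sec:closure}

Making a point $z$ a new center, with label $c$ and bound $\mu$, means appending the constraint $M_c(z)\ge\mu$ to those that define $\F(S)$.

\begin{theorem}[Closure under pseudo-labels]\label{thm:closure}
Suppose either rule returns $c$ at $z$, and let $0\le\mu\le\max\{0,\LB_c(z)\}$. Making $z$ a new center with label $c$ and bound $\mu$ leaves $\F(S)$ unchanged.
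\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(a) and (c), every consistent head already satisfies $M_c(z)\ge\max\{0,\LB_c(z)\}$.
\qed
\end{proof}

Theorem~5 of~\cite{khosravani2026} takes $\mu=0$ after the singleton rule and $\mu=\kappa\le\LB_c(z)$ after the gap rule, so it is a special case.

\subsection{Exactness of the Sign Argument}\label{sec:exact}

We now show that \eqref{eq:sign} is the only obstruction to predicting a class. Put $\lambda_c:=\max_{d\ne c}\min\{L_c,L_d\}$. This equals $L_c$ unless $L_c$ exceeds all the other constants.

\begin{definition}[Positive and negative evidence]
For classes $c,d$ and $z\in\R^m$, let
\begin{align*}
p_c(z)&:=\max\Bigl(\{0\}\cup\bigl\{\um_i-\lambda_c\norm{z-z_i}:\ i\in S,\ y_i=c\bigr\}\Bigr),\\
n_d(z)&:=\max\Bigl(\{0\}\cup\bigl\{\um_i-\min\{L_d,L_{y_i}\}\norm{z-z_i}:\ i\in S,\ y_i\ne d\bigr\}\Bigr).
\end{align*}
\end{definition}

Thus $n_d(z)=0$ says precisely that $\LB_c(z)\le0\le\UB_d(z)$ for all $c\ne d$. We assume below that $\F(S)$ is nonempty. This holds in~\cite{khosravani2026}, where $\F(S)$ contains the trained head.

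\begin{theorem}[Exact description of agreement]\label{thm:exact}
Suppose $\F(S)\ne\emptyset$. Then the head $h:=(-n_1,\dots,-n_C)$ is consistent, and at every $z\in\R^m$:
\begin{enumerate}
\item[(a)] some consistent head predicts $d$ if and only if $n_d(z)=0$, in which case $h$ does;
\item[(b)] $c$ is forced if and only if $\lambda_c\norm{z-z_i}<\um_i$ for some center $i$ with $y_i=c$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sign}, $n_d(z)=0$ whenever a consistent head predicts $d$ at $z$. Fix $f\in\F(S)$. It predicts some class at each point, so $\min_d n_d=0$ everywhere. Therefore $h$ predicts $d$ at $z$ exactly when $n_d(z)=0$, and (a) will follow once $h$ is shown to be consistent.

\smallskip\noindent\emph{The margins of $h$.}
We claim that
\begin{equation}\label{eq:runnerup}
\min_{d\ne c}n_d(z)=p_c(z).
\end{equation}
The inequality $\ge$ holds because $\min\{L_d,L_c\}\le\lambda_c$ for $d\ne c$. If $f$ predicts some $d\ne c$ at $z$, the left side is $0$ and equality follows. Otherwise $f$ predicts $c$. Choose $d\ne c$ with $L_d$ as large as possible. In $n_d(z)$, the centers of class $c$ then have slope $\lambda_c$. A center of a class $b\notin\{c,d\}$ has slope $L_b$, so its term is at most $\LB_b(z)$, which is at most $0$ by \eqref{eq:sign}. Hence $n_d(z)=p_c(z)$, proving \eqref{eq:runnerup}.

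The margin of $h$ for class $c$ is therefore $H_c=p_c-n_c$. Since $\min\{p_c,n_c\}=\min_d n_d=0$, the functions $p_c$ and $n_c$ are the positive and negative parts of $H_c$.

\smallskip\noindent\emph{Consistency of $h$.}
Both $p_c$ and $n_c$ are maxima of $L_c$-Lipschitz functions, so they are $L_c$-Lipschitz. Hence $|H_c(z)-H_c(z')|\le L_c\norm{z-z'}$ whenever the two values are both nonnegative or both nonpositive. If they have opposite signs, split the segment $[z,z']$ at a zero of the continuous function $H_c$ and add the two bounds. At a center $i$, the head $f$ predicts $y_i$ because $\um_i\ge0$. So $n_{y_i}(z_i)=0$ and $H_{y_i}(z_i)=p_{y_i}(z_i)\ge\um_i$. Thus $h\in\F(S)$.

\smallskip
Finally, by (a), $c$ is forced at $z$ exactly when $n_d(z)>0$ for all $d\ne c$. By \eqref{eq:runnerup} this means $p_c(z)>0$, which is (b).
\qed
\end{proof}

\begin{remark}[When the rules are complete]
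If all $L_c$ are equal, then $n_d(z)=0$ is equivalent to $\UB_d(z)\ge0$. The singleton rule with $\tau=0$ then finds every forced label, and the gap rule adds none.

With unequal constants, both rules can miss a forced label. On the real line take $(L_1,L_2,L_3)=(1,3,3)$ and one center at $0$, with label $1$ and bound $1$. The constant head $(1,0,0)$ is consistent. At $z=3/4$ class $1$ is forced. However, $\LB_1(z)=1/4$ and $\UB_2(z)=\UB_3(z)=5/4$, so neither rule returns it.
\end{remark}

\section{Budgeted Querying via Ball Coverage}\label{sec:budgeted}

The remaining theorem of~\cite{khosravani2026}, Theorem~6, concerns the choice of centers. Fix a radius $\rho>0$ and a budget $1\le k\le N$, and put
\[
B_i:=\{u\in[N]:\norm{z_u-z_i}<\rho\},\qquad
U(S):=\bigcup_{i\in S}B_i,\qquad F_\rho(S):=|U(S)|.
\]
The greedy algorithm starts from $S_0=\emptyset$. It forms $S_{t+1}$ by adding an index $i\notin S_t$ that maximizes $|B_i\setminus U(S_t)|$. Greedy ball coverage was used earlier for active learning by Yehuda et al.~\cite{yehuda2022}. In~\cite{khosravani2026} the guarantee is deduced from the Nemhauser--Wolsey--Fisher theorem~\cite{nemhauser1978}. We give the well-known direct counting argument; see Hochbaum and Pathria~\cite{hochbaum1998}.

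\begin{theorem}[Greedy coverage]\label{thm:greedy}
The function $F_\rho$ is nonnegative, monotone and submodular. For every $S^\star\subseteq[N]$ of size $k$, we have $F_\rho(S_k)\ge(1-1/e)F_\rho(S^\star)$.
\end{theorem}

\begin{proof}
The value $F_\rho(S)$ is a cardinality, and adding $i$ to $S$ raises it by $|B_i\setminus U(S)|$. This gain is nonnegative and cannot increase as $S$ grows, which proves the first assertion.

Let $\delta_t:=F_\rho(S^\star)-F_\rho(S_t)$. The $k$ balls indexed by $S^\star$ together contain at least $\delta_t$ points outside $U(S_t)$, so one of them contains at least $\delta_t/k$. The greedy step gains at least as much. Thus $\delta_{t+1}\le(1-1/k)\delta_t$, and $\delta_k\le(1-1/k)^k\delta_0\le F_\rho(S^\star)/e$.
\qed
\end{proof}

\begin{remark}[Covered points have forced labels]
Suppose $\um_i\ge\gamma>0$ for all centers and $\rho\max_cL_c\le\gamma$. If $i\in S$ and $u\in B_i$, then $\LB_{y_i}(z_u)>0$, so \eqref{eq:sign} shows that $y_i$ is forced at $z_u$. Hence $F_\rho(S)$ is a lower bound on the number of pool points with a forced label, whether or not the two rules detect them.
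\end{remark}

\section{Conclusion}\label{sec:conclusion}

The certificate of~\cite{khosravani2026} rests on one Lipschitz estimate and on the fact that the margins of two distinct classes have a nonpositive sum. Using that fact both at the centers and at the point being classified gives the envelopes, the feasible set, both forcing rules and closure. The resulting sign condition also describes agreement exactly.

The converse uses the whole version space, including heads with ties. For a restricted family, such as linear heads, the certificate remains sound, but the region of agreement may be larger.

\section*{Generative AI use disclosure}
This note, including its proofs, was written by an AI system.

\begin{thebibliography}{13}

\bibitem{khosravani2026}
Khosravani, M.: Selective Prediction from Agreement: A Lipschitz-Consistent Version Space Approach. arXiv:2605.02611 (2026)

\bibitem{chow1970reject}
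Chow, C.K.: On Optimum Recognition Error and Reject Tradeoff. IEEE Transactions on Information Theory \textbf{16}(1), 41--46 (1970)

\bibitem{elyaniv2010selective}
El-Yaniv, R., Wiener, Y.: On the Foundations of Noise-Free Selective Classification. Journal of Machine Learning Research \textbf{11}, 1605--1641 (2010)

\bibitem{mcshane1934}
McShane, E.J.: Extension of Range of Functions. Bulletin of the American Mathematical Society \textbf{40}(12), 837--842 (1934)

\bibitem{whitney1934}
Whitney, H.: Analytic Extensions of Differentiable Functions Defined in Closed Sets. Transactions of the American Mathematical Society \textbf{36}(1), 63--89 (1934)

\bibitem{luxburg2004}
von Luxburg, U., Bousquet, O.: Distance-Based Classification with Lipschitz Functions. Journal of Machine Learning Research \textbf{5}, 669--695 (2004)

\bibitem{kontorovich2014}
Kontorovich, A., Weiss, R.: Maximum Margin Multiclass Nearest Neighbors. In: International Conference on Machine Learning, pp.~892--900 (2014). arXiv:1401.7898

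\bibitem{tsuzuku2018}
Tsuzuku, Y., Sato, I., Sugiyama, M.: Lipschitz-Margin Training: Scalable Certification of Perturbation Invariance for Deep Neural Networks. In: Advances in Neural Information Processing Systems (2018). arXiv:1802.04034

\bibitem{bethune2022}
B\'ethune, L., Boissin, T., Serrurier, M., Mamalet, F., Friedrich, C., Gonz\'alez-Sanz, A.: Pay Attention to Your Loss: Understanding Misconceptions about 1-Lipschitz Neural Networks. In: Advances in Neural Information Processing Systems (2022). arXiv:2104.05097

\bibitem{leino2023}
Leino, K.: Limitations of Piecewise Linearity for Efficient Robustness Certification. arXiv:2301.08842 (2023)

\bibitem{yehuda2022}
Yehuda, O., Dekel, A., Hacohen, G., Weinshall, D.: Active Learning Through a Covering Lens. In: Advances in Neural Information Processing Systems (2022). arXiv:2205.11320

\bibitem{nemhauser1978}
Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An Analysis of Approximations for Maximizing Submodular Set Functions---I. Mathematical Programming \textbf{14}(1), 265--294 (1978)

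\bibitem{hochbaum1998}
Hochbaum, D.S., Pathria, A.: Analysis of the Greedy Approach in Problems of Maximum $k$-Coverage. Naval Research Logistics \textbf{45}(6), 615--627 (1998)

\end{thebibliography}
\end{document}
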